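# Limits of Score-Based Greedy Local Improvement for Weighted Set Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy local improvement for weighted $k$-set packing starts from the greedy solution and repeatedly makes a weight-increasing claw exchange. Chandra and Halldórsson obtained a performance ratio of $2(k+1)/3$ by ranking the exchanges by the quotient of added and removed weight. We determine how much can be gained by ranking them differently. We allow any score that depends only on the weights and intersections of the sets added and removed, and we take the worst case over ties.

The best performance ratio of such a rule is $k/2+\Theta(\sqrt k)$. The gain per added set achieves this bound, and for large $k$ no score matches Berman's $(k+1)/2$. If the score is invariant under scaling and every added set must contribute to the gain, the ratio is at least $2k/3-O(\sqrt k)$. The rule of Chandra and Halldórsson is thus asymptotically optimal in that class. Ranking by the gain itself gives only $k-O(\sqrt k)$.

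*Key Words:* set packing, claw-free graphs, local search, pivot rules, lower bounds.

## 1. INTRODUCTION

This paper concerns the following problem.

> **Weighted $k$-Set Packing.** From a family of positively weighted sets with at most $k$ elements each, select a heaviest subfamily whose members are pairwise disjoint.

It is a special case of finding a heaviest independent set in a $(k+1)$-claw-free graph, where no vertex has $k+1$ pairwise nonadjacent neighbors.

The greedy algorithm has performance ratio $k$, and local search with exchanges of bounded size has ratio about $k-1$ [1, 2]. Chandra and Halldórsson [5] asked whether a simple rule for choosing among improvements can steer the search away from the bad local optima. Their algorithm BestImp starts from the greedy solution and always maximizes the quotient of added and removed weight. They proved that its ratio lies between $2k/3-O(k^{3/4})$ and $2(k+1)/3$.

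Later work took other routes. Berman [3] obtained $(k+1)/2$ with the same exchanges by improving the sum of squared weights, which allows the true weight to drop. Variants of this idea appear in [4, 11]. Recently, methods based on linear programming have reached $(1/4+\varepsilon)k$ for large $k$, and the constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [6, 7].

These results do not say how good the choice made by BestImp is. Known lower bounds for local search, such as those in [1, 8, 9], exhibit a bad local optimum. Such an example applies to every rule when the greedy solution is itself locally optimal, but then its ratio is at most $(k+1)/2$ [5, Eq. (1) and Lemma 3.2]. A larger bound has to control an entire run, and the constructions in [5] do so for two specific algorithms.

We control the run of an arbitrary *rule*, meaning a fixed score for improvements that depends only on the weighted subgraph exchanged. As in [5], the search starts from the greedy solution, makes only weight-increasing claw exchanges, and is judged under the worst tie-breaking. We prove the following.

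1. For large $k$, every rule has ratio at least $k/2+\Omega(\sqrt k)$ (Theorem 5.1). Hence no rule matches Berman's algorithm.
2. The rule that maximizes the gain per added vertex has ratio at most $(k+\sqrt k+1)/2$ (Theorem 4.1). The first bound is therefore tight up to the constant in its second term.
3. Every rule that is scale-free and lean has ratio at least $2k/3-O(\sqrt k)$ (Theorem 5.2). Here *lean* means that each added vertex must contribute to the gain. BestImp is such a rule, so this also sharpens the lower bound of [5].
4. The rule that maximizes the gain has ratio $k-O(\sqrt k)$ (Theorem 5.3).

The lower bounds need no complexity assumption and hold for set packing. The upper bound holds for all $(k+1)$-claw-free graphs. Its proof combines the projection of [5] with the surplus of Taziki and Zenklusen [10], who recover surplus by rounding a linear program.

Section 2 defines the rules, and Section 3 describes the method behind the lower bounds. Section 4 proves the upper bound, Section 5 gives the three constructions, and Section 6 lists open questions.

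## 2. DEFINITIONS, NOTATION, AND RULES

Let $G$ be a $(k+1)$-claw-free graph with positive vertex weights $w$, and let $OPT$ be the largest weight of an independent set. Write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $N_I(Q)$ for the vertices of $I$ with a neighbor in $Q$. A function on vertices is extended to sets by summation. Greedy repeatedly selects a heaviest remaining vertex and deletes its closed neighborhood.

Let $I$ be an independent set. An *exchange* is a nonempty independent set $Q$, disjoint from $I$, such that either $Q\subseteq N(x)$ for some *center* $x\in I$, or $Q$ is a single vertex with no neighbor in $I$. The members of $Q$ are its *talons*. Applying $Q$ gives the set $(I\cup Q)-N_I(Q)$. The *gain* of $Q$ is
$$g(Q)=w(Q)-w(N_I(Q)),$$
and $Q$ is an *improvement* if $g(Q)>0$.

### Rules

The *type* of $Q$ is the weighted bipartite graph induced by $Q\cup N_I(Q)$, with its two sides marked, up to isomorphism. A *rule* assigns to every type a *score* from some linearly ordered set. It may depend on $k$ and need not be computable.

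A *run* starts from an output of Greedy and applies an improvement of highest score until no improvement remains. The *performance ratio* is the supremum of $OPT/w(I)$ over all graphs and the outputs $I$ of all runs. Our three examples are:

| Rule | Score |
|---|---|
| BestImp | $w(Q)/w(N_I(Q))$ |
| GainImp | $g(Q)$ |
| DenseImp | the *density* $g(Q)/\lvert Q\rvert$ |

An improvement is *lean* if deleting any one talon lowers its gain, where $g(\emptyset)=0$. Every improvement contains a lean one. A rule is *lean* if it chooses among the lean improvements only. It is *scale-free* if multiplying all weights in a type by a positive constant does not change the score. BestImp is scale-free. It is also lean, because deleting a talon without lowering the gain raises its score.

Our bounds concern runs to a local optimum. Truncating the weights as in [5] makes the number of steps polynomial, at the cost of a factor $1+\varepsilon$ in the upper bounds.

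## 3. PROOF TECHNIQUE

A *spider* is a weighted tree consisting of a *center*, *talons* adjacent to the center, and *leaves*, each of which hangs from one talon. A talon need not have leaves. The *margin* of a talon is its weight minus the weight of its leaves. An exchange with a center has a spider as its type whenever that type has no 4-cycle. Its gain is then the sum of the margins minus the weight of the center.

A *decoy* is an induced copy of a spider whose center and leaves lie in the greedy solution. To *fire* it is to insert all its talons. Until then it is *fresh*.

To defeat an unknown rule, we find a finite family of spiders and take a member of highest score. We plant decoys of this type and join their talons to optimal vertices. If all competing improvements belong to the family, the rule can be made to fire the decoys and so block the optimum. The difficulty is that decoys create new improvements, both before and after firing. The family must account for these too.

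Three facts will be used.

* A graph of maximum degree at most $k$ gives a $k$-set packing instance: represent each vertex by its incident edges. All our hard graphs have this form.
* Suppose that $A$ is independent and every other vertex has a neighbor in $A$ that is at least as heavy. Then Greedy returns $A$ if ties are broken in favor of $A$.
* For every graph there is a graph without 4-cycles that has the same number of copies of each vertex, a perfect matching between the copies of any two adjacent vertices, and no other edges [5, Lemma 5.3]. We call it a *lift*. A lift preserves degrees and turns an induced tree into disjoint induced copies of that tree.

## 4. PERFORMANCE ANALYSIS OF THE DENSEIMP ALGORITHM

**THEOREM 4.1.** *For every positive integer $s$, the performance ratio of* DenseImp *on $(k+1)$-claw-free graphs is at most*
$$\frac{s}{2s-1}\left(k+\frac{s-1}{2}\right).$$
*The same bound holds if it considers only improvements with at most $s$ talons. In particular, the ratio of* DenseImp *is at most $(2k+1)/3$ and at most $(k+\sqrt k+1)/2$.*

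*Proof.* Let $A$ be the greedy solution, $I$ the output, and $O$ an optimal solution. For $o\in O$, let $f(o)$ be a heaviest vertex of $N[o]\cap A$, and put $S(v)=f^{-1}(v)$. Greedy ensures that $w(f(o))\ge w(o)$. Hence the projection $P=\sum_{o\in O}w(f(o))$ is at least $OPT$.

Following [10], define the surplus
$$r(o)=\max\{0,\ w(o)+w(f(o))-w(N[o]\cap A)\}.$$
Note that $r(o)\le w(o)\le w(f(o))$. Every closed neighborhood contains at most $k$ vertices of $O$, so
$$k\,w(A)\ \ge\ \sum_{o\in O}w(N[o]\cap A)\ \ge\ OPT+P-r(O).\tag{1}$$

Say that $o$ is *hit* by the first step that inserts a vertex of $N[o]$. Let $c(o)$ be the density of that step, or $0$ if there is none. A step $Q$ hits at most $k|Q|$ vertices of $O$, so
$$k\,(w(I)-w(A))\ \ge\ c(O).\tag{2}$$
We claim that every $v\in A$ satisfies
$$c(S(v))\ \ge\ r(S(v))-\left(\frac{|S(v)|}{s}+\frac{s-1}{2}\right)w(v).\tag{3}$$

If $v\in O$, then $S(v)=\{v\}$ and the right side is not positive. Otherwise $S(v)$ is disjoint from $A$. List its members as $o_1,\dots,o_m$ in the order in which they are hit, with those never hit last. Let $T_i$ consist of the $o_j$ with $i\le j<i+s$ and $r(o_j)>0$.

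Consider the solution just before $o_i$ is hit, or the final solution if it is never hit. No member of $T_i$ lies in this solution, and all their neighbors in it belong to $A$. If $v$ is present, inserting $T_i$ gains at least $r(T_i)-w(v)$. If $v$ is absent, inserting any single $o\in T_i$ gains at least $r(o)$. Thus, whenever $r(T_i)>w(v)$, some improvement with at most $s$ talons has density at least $(r(T_i)-w(v))/s$. In all cases,
$$c(o_i)\ge \frac{r(T_i)-w(v)}{s}.$$

Sum over $i$. The term $r(o_j)$ receives the coefficient $\min\{j,s\}/s$. These coefficients fall short of $1$ by at most $(s-1)/2$ in total, and $r(o_j)\le w(v)$. This proves (3).

Combining (1), (2), and (3) gives
$$k\,w(I)\ \ge\ OPT+\left(1-\frac1s\right)P-\frac{s-1}{2}\,w(A).$$
The bound follows from $P\ge OPT$ and $w(A)\le w(I)$. For the last statement, take $s=2$ and $s=\lceil\sqrt k\,\rceil$. ∎

For fixed $s\ge2$, no rule confined to $s$ talons has a smaller leading coefficient. Subdivide every edge of $K_{k,k}$ by a vertex of weight $1$, and give the two original sides the weights $1$ and $1-1/s$. Greedy may return the original vertices. They admit no improvement with at most $s$ talons, and their ratio is $sk/(2s-1)$.

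Inequality (1) also shows that *some* sequence of improvements from $A$ reaches ratio $(k+1)/2$. For each $v$ with $r(S(v))>w(v)$, insert the members of $S(v)$ with positive surplus, together if $v$ is still present and one at a time otherwise. The total gain is at least $r(O)-w(A)$. The final weight is therefore at least $\max\{w(A),r(O)\}\ge 2\,OPT/(k+1)$. We show next that, for large $k$, no rule is guaranteed to do this well.

## 5. LOWER BOUND CONSTRUCTIONS

Throughout this section $k$ is sufficiently large. All implied constants are absolute.

### 5.1. Lower Bound for All Rules

**THEOREM 5.1.** *Every rule has performance ratio at least $k/2+\sqrt k/80-O(1)$ on weighted $k$-set packing.*

*Proof.* Let $\ell=\lfloor\sqrt k\rfloor$ and $t_j=(1+j/\ell)/4$ for $1\le j\le\ell$. Call a talon of weight $1$ *good of class $j$* if it has a single leaf, of weight $t_j$. Call it *bad* if it has two leaves of weights $1$ and $t_j$, for some $j$, or three leaves of weight $1/2$.

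Let $\mathcal S_i$ be the family of spiders of positive gain with a center of weight $1$ and at most $k$ talons, in which every talon is bad or is good of class at least $i$, and no class has more than $2\ell$ good talons. These families are finite, and $\mathcal S_1\supseteq\dots\supseteq\mathcal S_\ell$. They all contain the spider with three good talons of class $\ell$.

Choose $\tau_i\in\mathcal S_i$ of highest score. Good talons have margin below $3/4$ and bad ones have margin below $-1/4$. A member with $p$ good talons therefore has at most $4p$ talons.

*The Graph.* Take sets $O_1,\dots,O_\ell$ of *active* vertices of weight $1$, all of the same sufficiently divisible size. Add the following vertices.

* Each active vertex has one *representative*, of weight $1$. A representative is joined to $k$ active vertices, at most $\lceil k/\ell\rceil\le2\ell$ from each $O_i$.
* Each vertex of $O_i$ has one *blocker*, of weight $t_i$. A blocker is joined to $k$ vertices of $O_i$.
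* The decoys of *stage $i$* are disjoint copies of $\tau_i$. Each of their good talons, whatever its class, is joined to $k-2$ vertices of $O_i$. Each vertex of $O_i$ is joined to exactly one such talon.
* Each center or leaf $x$ of a decoy receives new *inert* neighbors of weight $w(x)$ until its degree is $k$.
* An inert neighbor of a leaf $x$ is joined to $k-1$ *pebbles* of weight $w(x)/(k-2)$. An inert neighbor of a center is joined to three pebbles of weight $1/2$. Each pebble is shared by $k$ inert vertices of the same kind and weight.

Pass to a lift, keeping the terminology. The graph now has maximum degree $k$ and no 4-cycle. The active and inert vertices form an independent set $O$. Greedy may return the set of all representatives, blockers, pebbles, centers, and leaves.

*The Run.* A *repair* is an improvement that inserts only leaves of one bad talon of a fired decoy. We fire the decoys in order of stage, allowing repairs in between.

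In such a run, representatives, blockers, and pebbles never leave the solution, and vertices of $O$ never enter it. In a fired decoy the center is absent and the good talons are present. Each bad talon is either present or has been replaced by leaves of larger total weight.

We claim that, during stage $i$, every improvement is a repair or has its type in $\mathcal S_i$. The only vertices outside the solution that can lack a neighbor in it are leaves of replaced bad talons, and inserting one is a repair. Consider then an improvement with center $x$. Its type is a spider.

Suppose that $x$ is a representative. A talon from $O_j$ is bad if its adjacent decoy has been fired. Otherwise it is good of class $j$, and $j\ge i$. The type is thus in $\mathcal S_i$.

Suppose that $x$ is the center of a fresh decoy. Its stage is at least $i$. The talons are talons of that decoy or inert vertices, and the latter are bad. Again the type is in $\mathcal S_i$.

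For any other $x$, the following talons have margin at most $0$: an active vertex, because of its representative; an inert vertex, because of its pebbles; and a talon of a fresh decoy, because of its center. Some talon must therefore belong to a fired decoy $D$, and then $x\in D$.

Dropping the talons outside $D$ leaves an improvement inside $D$. It cannot insert the center of $D$, since the solution would then meet $D$ in a subset of the center and leaves. That weighs less than it did just after firing, and repairs only increase the weight. If $x$ is a leaf, the only remaining candidate is its talon, which is lighter than the leaves that replaced it. If $x$ is a good talon, the only candidate is its lighter leaf. So $x$ is a bad talon. It has no neighbor outside $D$, so nothing was dropped and the improvement is a repair. This proves the claim.

While a fresh decoy of stage $i$ remains, the highest score is therefore attained by firing it or by a repair. After the last stage every active talon at a representative is bad, so only repairs remain. Our sequence thus extends to a run of the rule. Let $I$ be its output.

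*The Weight of the Output.* We bound $k\,w(I)-2w(O)$ one decoy at a time. Every vertex of $O$ is adjacent to exactly one decoy. Each representative, blocker, and pebble has exactly $k$ neighbors in $O$, so we account for it by charging its weight to each of them.

Fix a decoy of stage $i$ whose good talons have classes $j_1,\dots,j_p$. The contributions are as follows.

* The good talons and their active neighbors contribute $kp+(k-2)p(1+t_i-2)=kpt_i+O(p)$.
* The inert neighbors of a leaf $x$ contribute $(k-1)\bigl(\frac{k-1}{k-2}-2\bigr)w(x)=-k\,w(x)+O(1)$.
* A bad talon and its leaves contribute at most $k$ times the weight of those leaves. This cancels their terms in the previous item, up to $O(1)$.
* The $k-O(p)$ inert neighbors of the center contribute $-1/2$ each.

The total is at most
$$-k\left(\frac12+\sum_{a=1}^{p}(t_{j_a}-t_i)\right)+O(p).$$
At most $2\ell$ terms of the sum are zero, and the others are at least $1/(4\ell)$. The bracket is thus at least $p/(4\ell)$, and the total is at most $-p(\sqrt k/4-O(1))$.

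The center and leaves weigh less than the talons, hence less than $4p$. So the vertices of $O$ adjacent to this decoy weigh at most $5kp$. Summing over all decoys gives
$$k\,w(I)\le\left(2-\frac{\sqrt k/4-O(1)}{5k}\right)w(O).$$
The theorem follows from $k/(2-\delta)\ge k/2+k\delta/4$. ∎

### 5.2. Lower Bound for Scale-Free Rules

The hard graph for BestImp in [5] trades representatives for light blockers in stages of decreasing payoff. We keep that schedule, but the trades must now have whatever type the rule prefers. We arrange this by repeating the graph at many scales. A decoy removes representatives at a lighter scale and blocks optimal vertices at a heavier one.

**THEOREM 5.2.** *Every lean, scale-free rule has performance ratio at least $2k/3-O(\sqrt k)$ on weighted $k$-set packing.*

*Proof.* Let $L=\lfloor\sqrt k/2\rfloor$ and $d=k-L-1$. Call a talon *heavy*, *equal*, or *light* if its weight is $L$, $1$, or $1/L$ times that of the center. Heavy and equal talons are *main*.

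For $2\le i\le L$, let $\mathcal T_i$ be the family of spiders of positive gain, up to scaling, with these properties:

* Every talon is heavy, equal, or light. It has at most $L-1$ leaves, each of $1/L$ times its weight.
* Every main talon has at least $i-1$ leaves.
* There are at most $k$ talons, of which at most $d$ are heavy and at most $L$ are light. Light and equal talons do not occur together.

The families are finite and nested, and their members are lean. They all contain the spider with two heavy talons of $L-1$ leaves each. Positive gain implies that every member has a main talon, and that a sole main talon is heavy. The light talons weigh at most $1/L$ times as much as the main ones in total.

The talons form a heaviest independent set in each of these spiders. Consequently,
$$\text{inserting only vertices of one fired decoy never gives an improvement.}\tag{4}$$

Choose $\tau_i\in\mathcal T_i$ of highest score. Also choose $\sigma$ of highest score among the members of $\mathcal T_2$ without heavy talons. Such members exist: take two equal talons with one leaf each.

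*The Graph.* A vertex has *level $j$* if its weight is $L^{-j}$. Fix a sufficiently large and divisible integer $n$, and then a large integer $J$.

For $0\le j<J$, let $O_j$ consist of $dnL^j$ vertices of level $j$, arranged in disjoint cubes $[d]^{L+2}$. Let $O$ be their union. There are $nL^j$ axis-parallel lines in each direction in $O_j$. Each line receives its own vertex, joined to its $d$ points.

In one direction these vertices have level $j$ and are called *representatives*. Number the other directions $0,\dots,L$. Their vertices have level $j+1$ and are called *blockers*. The blockers of directions $0$ and $1$ are new vertices, called *permanent*. The others are supplied by decoys, as follows.

Suppose that $\tau_i$ has $a$ equal and $b$ heavy talons. For $1\le j\le J+1$, *stage $i$* has $nL^{j-1}/(a+bL)$ decoys of type $\tau_i$ with center at level $j$. They provide exactly $nL^{j-1}$ main talons at each level $j=1,\dots,J$. These are the blockers of direction $i$.

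For $i\ge3$ and $2\le j<J$, identify $i-1$ leaves of each main talon of stage $i$ and level $j-1$ with representatives of $O_j$, using no representative twice. The number of representatives used at level $j$ is
$$\left(\frac{L(L-1)}2-1\right)nL^{j-2},\tag{5}$$
out of the $nL^j$ available.

We must still keep Greedy from selecting heavy talons. Extend stage $2$ to center levels $0$ and $-1$ by the same formula. Continue upward, dividing the number of decoys by $L$ and rounding up, until a level has a single decoy, the *top* one. Designate one leaf of every main talon of stage $2$ as a *guard*.

Join each heavy talon outside the top decoy to one guard of its own level. We require that each guard receive at most $L^2$ talons, all of one stage and from different decoys. This can be arranged as follows.

* At a level $j$ with $0\le j\le J$, there are $nL^{j-2}$ guards. Reserve $nL^{j-3}\ge d$ of them for each stage. That stage has at most $nL^{j-1}$ heavy talons at this level; deal them out cyclically, one decoy after another.
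* Only stage $2$ has heavy talons at negative levels. Give each such decoy other than the top one a parent decoy centered one level up, with at most $L$ children per parent. Match its heavy talons with the guards hanging from the parent's heavy talons.

Finally, add a *starter* decoy of type $\sigma$, scaled so that each of its leaves weighs more than $k$ times any vertex outside it. Join one of its leaves, $z$, to all heavy talons of the top decoy.

A main talon has degree at most $(L-1)+2+d=k$, and all other degrees are also at most $k$. Greedy may return the set of all representatives, permanent blockers, centers, and leaves.

We check that every 4-cycle passes through $z$. Two vertices of $O$ lie on at most one common line, so a 4-cycle contains at most one of them. If it contains one, two of that vertex's neighbors share a neighbor outside $O$. They would be talons of the same level and different stages with a common guard, which is excluded.

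A 4-cycle that avoids $O$ and $z$ has two talons with two common neighbors. Talons of one decoy share only the center, because their guards differ and hang from talons heavier than any in that decoy. For talons of different decoys, each one's guard would have to hang from the other, making each heavier than the other.

*The Run.* Fire the starter, then stage $2$ from the top down, and then stages $3,\dots,L$. Count the starter as part of stage $2$. When a decoy is fired, its guards (or $z$) have already left, so the step has exactly the intended type. The solution $I$ is always maximal. During stage $i$, every vertex of $O$ has at least $i$ blockers in $I$.

We claim that every lean improvement $Q$ available during stage $i$ has its type in $\mathcal T_i$. Let $x$ be a center of $Q$.

If $z\in N_I(Q)$, then $Q$ contains a talon of the starter, since otherwise $w(Q)<w(z)$. That talon is no heavier than the starter's center, so leanness forces $x$ to be this center. Thus the type is a subspider of $\sigma$. If $z\in Q$, leanness forces $x$ to be the heavier talon from which $z$ hangs, contradicting (4).

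Otherwise the type is a spider, and each talon outweighs its neighbors in $I-\{x\}$ taken together. In particular, it has at most $L-1$ leaves of relative weight $1/L$. There are three cases.

*Case 1: $x$ is the center of a fresh decoy.* No talon of $Q$ has its guard in $I$. The type is therefore a subspider of the decoy, whose stage is at least $i$. It lies in $\mathcal T_i$.

*Case 2: $x$ is a representative or a leaf.* A talon from $O$ is equal, and its leaves are its blockers in $I$. There are at least $i$ of them. A talon guarded by $x$ is also equal. Its leaves are the leaves and center of its own fresh decoy that are adjacent to it, all of relative weight $1/L$.

The only other candidate is the talon $q$ from which $x$ hangs. It must outweigh its own center, so it is heavy in its decoy, and its guard must be gone. It is then heavy in $Q$, with its old center taking the place of $x$ among its leaves. There is no light talon, and the type lies in $\mathcal T_i$.

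*Case 3: $x$ is a permanent blocker or a talon of a fired decoy $D$.* The guard of $x$, if any, is not in $Q$, because it hangs from a heavier talon in $I$. By (4), $Q$ contains a vertex of $O$, so $x$ is a blocker. There are at most $d$ talons from $O$. Each has lost its representative, and so is heavy with at least $i-1$ leaves.

The other candidates are the leaves of $x$ in $D$ and the center $c$ of $D$. There are at most $L$ of them. A leaf of $x$ that occurs in $Q$ is light. It has no leaves of its own, since any further neighbor in $I$ would be a talon that it guards, of the same weight.

If $c\in Q$, then $c$ outweighs the other talons of $D$. Hence $x$ is the sole main talon of $D$ and is heavy there. Thus $c$ is light in $Q$, and its leaves are the light talons of $D$. There is no equal talon, and the type lies in $\mathcal T_i$.

This proves the claim. At the very first step all guards and representatives are present, so no lean improvement has a heavy talon. The starter therefore has highest score. By the claim and scale-freeness, so does every later firing.

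At the end no decoy is fresh. Every vertex of $O$ has $L+1$ blockers in $I$ and cannot be a talon of a lean improvement. None of the cases can occur, so $I$ is locally optimal.

*The Weight of the Output.* At each level $2\le j<J$, the blockers weigh $n(1+1/L)$. By (5), the remaining representatives weigh $n\bigl(\frac12+\frac1{2L}+\frac1{L^2}\bigr)$. Charge light talons to the main talons of their decoys. This adds at most $n(L-1)/L^2$ per level, for a total of $n\bigl(\frac32+\frac5{2L}\bigr)$.

The rest of $I$ comes from the boundary levels, the upward extension, and the starter. Its weight is bounded independently of $J$. Since $w(O)=dnJ$, letting $J$ grow shows that the performance ratio is at least
$$\frac{d}{3/2+5/(2L)}=\frac{2k}{3}-O(\sqrt k).\qquad∎$$

### 5.3. Lower Bound for GainImp

The last construction first removes every common neighbor of the optimal vertices, after which no improvement gains more than $1$. It then installs light blockers in batches, while a small reusable set of vertices protects the current batch.

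**THEOREM 5.3.** *The performance ratio of* GainImp *on weighted $k$-set packing is at least $k-O(\sqrt k)$.*

*Proof.* Let $L=\lfloor\sqrt k/2\rfloor$ and $d=k-L-8$.

*The Graph.* The independent set $O$ consists of $L$ equally large *batches* of vertices of weight $1$. Each batch is a sufficiently divisible number of copies of $E(K_{d+1})\times[d]^{L+5}$. A *line* is obtained by varying one of the last $L+5$ coordinates. Add these vertices:

| Vertex | Weight | Joined to |
|---|---|---|
| pendant | $1/(dL)$ | one vertex of $O$ |
| pebble | $1/L$ | the $d$ points of a line |
| representative | $1+1/L$ | $d$ vertices and $L+5$ pebbles of one batch |
| token | $L+4$ | $L$ representatives of one batch and all their pebbles |
| hub | $L+4$ | $d$ tokens |
| keeper | $L+4$ | one hub |

Each vertex of $O$ has one pendant and one representative. Each line has one pebble, each pebble one representative, each representative one token, each token one hub, and each hub one keeper. We group the pebbles so that those of a token all have the same direction.

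For every copy of $E(K_{d+1})$ in batch $b$, add a *wall* of $d+1$ *shields*, each of weight $1+b/(d+1)\le1+1/L$. The shields stand for the vertices of $K_{d+1}$, and each is joined to the $d$ vertices of $O$ that stand for its edges. Join each of these shields to a representative, two shields per representative.

Arrange the walls in chains $W_1,\dots,W_L$, one from each batch. Precede each chain by a new wall $W_0$ of $d+1$ shields of weight $1$. Within a chain, the shields in the same position form a clique, called a *column*. Each chain also has a clique of *leaders* $y_0,\dots,y_L$ of weight $1$, with $y_{b-1}$ joined to all of $W_b$.

All degrees are at most $k$. Greedy may return the pendants, representatives, and hubs, together with $W_0$ and $y_0$ from every chain.

*The Run.* The solution will remain maximal. In the first phase, insert the tokens and the keeper at each hub in turn. Each step gains $3d$, and no exchange centered at a hub gains more.

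An exchange with any other center contains at most one vertex of weight above $2$. This is a token or a hub, and it is offset by the removal of its hub or keeper, respectively. The gain is thus at most $2k\le3d$.

In the second phase, do the following for $b=1,\dots,L$. First, in every chain, insert $W_b\cup\{y_b\}$ at the center $y_{b-1}$. Then replace each token of batch $b$ by its pebbles. Every step gains exactly $1$.

To see that no exchange gains more, we pay for talons with disjoint sets of removed vertices, according to the center $x$.

* *Pendant or keeper.* There is only one talon. The gain is below $1$ in the first case and at most $0$ in the second.
* *Token.* The hub is paid for by its keeper. Each representative is lighter than its pebbles, so the other talons weigh at most $L+5$. The gain is at most $1$.
* *Leader.* At most one talon is a leader, and $x$ pays for it. Each of the at most $d+1$ shields outweighs the present member of its column by $1/(d+1)$.
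* *Shield.* A vertex of $O$ is paid for by its other shield, a leader by the present leader, and a representative by its token or pebbles. At most one talon is from the column of $x$, and it outweighs $x$ by at most $1/L$.
* *Pebble.* The token or representative of $x$, which cannot both be talons, is paid for by its other pebbles. These have the direction of $x$. A vertex of a finished batch is paid for by its $L+4$ pebbles in the other directions. A vertex of the current batch is paid for by a shield, since different points of a line belong to different walls.

The sequence is therefore a run of GainImp. At the end no token is present, all pebbles are present, and every column holds its heaviest shield. The same payments show that no exchange has positive gain.

*The Weight of the Output.* Put $u=w(O)/d$. The pebbles weigh $(1+5/L)u$. The pendants weigh $u/L$, and the keepers at most $u/L$. The last walls contain $2u/L$ shields and, with their leaders, weigh at most $5u/L$. The ratio is at least $d/(1+12/L)=k-O(\sqrt k)$. ∎

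## 6. CONCLUSIONS

With the same starting solution and the same improvements, the three natural scores of Section 2 give ratios asymptotic to $k$, $2k/3$, and $k/2$. The second is optimal among lean, scale-free rules, and the third among all rules.

Several questions remain. The coefficient of $\sqrt k$ for the best rule is located only between $1/80$ and $1/2$. We do not know whether Theorem 5.2 holds without leanness. Finally, our lower bounds do not cover rules that remember earlier steps or inspect the graph beyond the exchange. It would be of interest to know how much of this information is needed to reach $(k+1)/2$ without ever decreasing the weight.
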